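\documentclass[journal,10pt]{IEEEtran}

\usepackage{mathtools,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mbA}{\bm{A}}
\newcommand{\mbd}{\bm{d}}
\newcommand{\mbh}{\bm{h}}
\newcommand{\mbn}{\bm{n}}
\newcommand{\mbs}{\bm{s}}
\newcommand{\mbu}{\bm{u}}
\newcommand{\mbv}{\bm{v}}
\newcommand{\mbx}{\bm{x}}
\newcommand{\mby}{\bm{y}}
\newcommand{\mbzero}{\bm{0}}
\newcommand{\mbSigma}{{\bm{\Sigma}}}
\newcommand{\hhat}{\hat{\mbh}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for the Estimator\\
based on Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence of conditional mean estimators (CMEs)
for a linear observation in Gaussian noise.
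Koller, Fesl, Turan, and Utschick proved that, for an invertible observation
matrix, uniform convergence of the channel's probability density function
(PDF) implies uniform convergence of the CME on every ball.
We give a short and elementary proof of this theorem.
The difference of two CMEs is written as one double integral with an
antisymmetric kernel, and the parallelogram law removes the observation from
that kernel.
The same lines yield a linear convergence rate, cover all matrices of full
column rank, and need no continuity or decay of the PDFs.
Further, we show that the rank condition cannot be dropped.
\end{abstract}

\section{Introduction}

Among all channel estimators, the conditional mean estimator (CME) has the
smallest mean square error.
It depends on the probability density function (PDF) of the channel, which a
receiver rarely knows.
A practical remedy is to replace this PDF with a Gaussian mixture model
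(GMM), whose CME has a closed form.
Koller, Fesl, Turan, and Utschick~\cite[Theorem~2]{KoFeTuUt22} justified the
replacement:
if the observation matrix is invertible and the approximating PDFs converge
uniformly, then their CMEs converge to the optimal one, uniformly on every
ball of observations.

In this paper, we give a simpler proof of that theorem.
A CME is a quotient of two integrals.
The proof in~\cite{KoFeTuUt22}, like the related proofs known to us, follows
the error through numerator and denominator separately and then recombines
the two parts.
We instead cross-multiply and read the result as a single integral over a
pair of channels.
Its kernel is bounded by a function of the difference of the two channels
alone.
One estimate therefore serves all observations and all PDFs, and the only
other fact needed is that the denominators do not become small.
We never have to show that numerators or denominators converge.

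Section~\ref{sec:model} fixes the signal model, and
Section~\ref{sec:literature} reviews earlier work.
Section~\ref{sec:main} states and discusses the theorem.
Its complete proof is Appendix~\ref{app:proof}.
Appendix~\ref{app:rank} treats the remaining observation matrices and is not
needed for the theorem.

\emph{Notation:}
We write \( \|\cdot\| \) for the Euclidean norm of a vector and the spectral
norm of a matrix, and \( \|f\|_\infty = \sup_{\mbx} |f(\mbx)| \).
For a positive definite \( \mbSigma \), we use the norm
\( \|\mbx\|_\mbSigma = (\mbx^{\mathrm{T}} \mbSigma^{-1} \mbx)^{1/2} \).
The closed Euclidean ball of radius \( r \) around the origin is
\( \calB_r \), in the dimension given by the context.
Integrals without a domain extend over \( \R^N \).

\section{Signal Model}\label{sec:model}

The receiver observes
\begin{equation}\label{eq:model}
    \mby = \mbA \mbh + \mbn, \qquad \mbn \sim \calN(\mbzero, \mbSigma)
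\end{equation}
with a known matrix \( \mbA \in \R^{m\times N} \) and a known positive
definite \( \mbSigma \in \R^{m\times m} \).
The channel \( \mbh \in \R^N \) and the noise \( \mbn \) are independent and
have the PDFs \( f_{\mbh} \) and \( f_{\mbn} \).
As in~\cite{KoFeTuUt22}, a complex model is brought into this form by
stacking real and imaginary parts.

\section{Convergence Results in the Literature}\label{sec:literature}

We first recall why GMMs supply uniformly convergent PDFs and then turn to
existing convergence proofs for estimators.

\subsection{Gaussian Mixture Models}

A GMM with \( K \) components is a convex combination of \( K \) Gaussian
PDFs.
Let \( \calC_0 \) be the set of continuous PDFs on \( \R^N \) which tend to
zero at infinity.
The next statement is contained in~\cite[Theorem~5]{NgNgChMc20}.

\begin{theorem}\label{thm:approx}
For every \( f \in \calC_0 \), there are GMMs \( f^{(K)} \) with \( K \)
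components such that \( \|f - f^{(K)}\|_\infty \to 0 \) as \( K \to \infty \).
\end{theorem}

This shows that GMMs can meet the hypothesis of Theorem~\ref{thm:main} below.
It is not used in any of our proofs.

\subsection{Conditional Means under Approximate Priors}

The closest work is~\cite{KoFeTuUt22}, whose argument was first sketched
in~\cite{KoFeTuUt22a}.
In~\cite{FeTuUt23}, its theorem is applied to mixtures of factor analyzers.

Similar questions arise for Bayesian inverse problems.
In~\cite[Theorem~4.6]{La11}, conditional means are shown to converge at a
fixed observation when the priors converge weakly and integrability
conditions hold.
The author of~\cite{Sp20} proves that the posterior is a locally Lipschitz
function of the prior in several metrics.
The authors of~\cite[Section~3.3]{GaHeHoHo23} obtain such bounds for integral
probability metrics.
Their bound, like ours, has the product of two normalizing constants in the
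denominator, and they too control these constants by a lower bound on the
likelihood.
However, the proofs of \cite[Theorem~7]{Sp20} and
\cite[Section~3.3]{GaHeHoHo23} split the error into two terms, one of which
requires a separate estimate for the difference of the normalizing constants.

The device by which we avoid the splitting is classical.
Writing a difference of products of integrals as a double integral is the
usual way to prove Chebyshev's integral inequality, and it underlies the
identities of Korkine and Andr\'eief, see~\cite{Fo19} for the latter.
Our contribution is to apply it to the theorem of~\cite{KoFeTuUt22} and to
notice that the observation then drops out of the estimate.

\section{Main Part}\label{sec:main}

\subsection{Channel Estimator}\label{sec:estimator}

For a given observation \( \mby \), define the weight
\begin{equation}\label{eq:weight}
    w(\mbh) = \exp\bigl(-\tfrac12 \|\mby - \mbA\mbh\|_\mbSigma^2\bigr)
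    \in (0,1],
\end{equation}
which is a constant multiple of \( f_{\mbn}(\mby - \mbA\mbh) \).
For any PDF \( f \) on \( \R^N \), let
\begin{align}
    Z_f &= \int w(\mbh) f(\mbh) \, d\mbh \in (0,1], \label{eq:Z}\\
    \hhat_f &= \frac{1}{Z_f} \int \mbh \, w(\mbh) f(\mbh) \, d\mbh.
    \label{eq:cme}
\end{align}
The dependence of \( w \), \( Z_f \), and \( \hhat_f \) on \( \mby \) is
suppressed.
The observation has the PDF
\( f_{\mby}(\mby) = \int f_{\mbn}(\mby - \mbA\mbh) f_{\mbh}(\mbh) \, d\mbh \).
The constant factor of \( f_{\mbn} \) thus cancels in the optimal CME
\begin{equation}\label{eq:optimal}
    \hhat(\mby)
    = \int \mbh \, \frac{f_{\mbn}(\mby - \mbA\mbh) f_{\mbh}(\mbh)}
    {f_{\mby}(\mby)} \, d\mbh,
\end{equation}
so that \eqref{eq:optimal} equals~\eqref{eq:cme} with \( f = f_{\mbh} \).
In the same way, the estimator \( \hhat^{(K)}(\mby) \) of~\cite{KoFeTuUt22},
which belongs to an approximating PDF \( f_{\mbh}^{(K)} \) and its
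observation PDF \( f_{\mby}^{(K)} \), equals~\eqref{eq:cme} with
\( f = f_{\mbh}^{(K)} \).

\subsection{Convergence of the Estimator}

For \( m = N \) and PDFs in \( \calC_0 \), the last assertion of the next
theorem is exactly \cite[Theorem~2]{KoFeTuUt22}.
The more general form costs no additional step.
Appendix~\ref{app:proof} contains the proof.

\begin{theorem}\label{thm:main}
Let \( \mbA \in \R^{m\times N} \) have rank \( N \), and let the PDFs
\( f_{\mbh}^{(K)} \) converge uniformly to the PDF \( f_{\mbh} \).
There are an index \( K_0 \) and, for every \( r > 0 \), a constant
\( L_r < \infty \) such that
\begin{equation}\label{eq:rate}
    \|\hhat^{(K)}(\mby) - \hhat(\mby)\|
    \leq L_r \|f_{\mbh}^{(K)} - f_{\mbh}\|_\infty
\end{equation}
for all \( \mby \in \calB_r \) and \( K \geq K_0 \).
Consequently, for every \( r > 0 \),
\begin{equation}\label{eq:limit}
    \lim_{K\to\infty} \sup_{\mby \in \calB_r}
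    \|\hhat^{(K)}(\mby) - \hhat(\mby)\| = 0.
\end{equation}
\end{theorem}

\subsection{Discussion of Theorem 2}

The proof in~\cite[Appendix~A]{KoFeTuUt22} has five parts:
\begin{enumerate}
    \item a lemma which bounds
    \( \int \|\mbh\| f_{\mbn}(\mby - \mbA\mbh) \, d\mbh \) in terms of
    \( \mby \),
    \item the uniform convergence of \( f_{\mby}^{(K)} \), obtained from a
    density transformation and a convolution,
    \item a positive minimum of \( f_{\mby} \) on \( \calB_r \), obtained by
    compactness and then transferred to \( f_{\mby}^{(K)} \),
    \item upper bounds on \( \|f_{\mbh}^{(K)}\|_\infty \) and
    \( \|f_{\mby}^{(K)}\|_\infty \), and
    \item a splitting of the error into two terms, which are controlled by
    combining five inequalities.
\end{enumerate}
In Appendix~\ref{app:proof}, parts 2), 4), and 5) give way to the
identity~\eqref{eq:identity}.
Part 1) is replaced by the pointwise inequality~\eqref{eq:kernel}, whose
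right-hand side does not contain \( \mby \).
Part 3) becomes a direct estimate which treats both denominators alike.

The saving is not only one of bookkeeping.
One could compress~\cite{KoFeTuUt22} by quoting the limit rule for quotients,
but four facts would remain to be checked uniformly on \( \calB_r \):
the numerators converge, the numerators are bounded, the denominators
converge, and the denominators stay away from zero.
Here, the single inequality~\eqref{eq:global} takes the place of the first
three.
It holds for all observations and all pairs of PDFs, with a constant which
depends only on \( \mbA \) and \( \mbSigma \).

Whether~\eqref{eq:limit} extends to noninvertible matrices is left open
in~\cite{KoFeTuUt22}.
Theorem~\ref{thm:main} settles the case of full column rank.
For every other matrix, the answer is negative without a further assumption,
and convergence of the first absolute moments is such an assumption.
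Both claims are verified in Appendix~\ref{app:rank}.

\begin{proposition}\label{prop:rank}
Let \( \mbA \mbd = \mbzero \) for some \( \mbd \neq \mbzero \).
\begin{enumerate}
    \item[(a)] There are GMMs \( f_{\mbh}^{(K)} \) which converge uniformly
    to a Gaussian PDF \( f_{\mbh} \) while
    \( \hhat^{(K)}(\mby) = \hhat(\mby) + \mbd \) for all \( K \) and
    \( \mby \).
    \item[(b)] If PDFs \( f_{\mbh}^{(K)} \) converge uniformly to a PDF
    \( f_{\mbh} \) and
    \( \int \|\mbh\| f_{\mbh}^{(K)}(\mbh) \, d\mbh \to
    \int \|\mbh\| f_{\mbh}(\mbh) \, d\mbh < \infty \),
    then~\eqref{eq:limit} holds for every \( r > 0 \).
\end{enumerate}
\end{proposition}

\section{Conclusion and Outlook}

We derived the convergence theorem of~\cite{KoFeTuUt22} from one integral
identity, the parallelogram law, and a lower bound on the weight over a ball.
The argument also gives a linear rate, and full column rank turned out to be
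the exact condition on the observation matrix.
Our constant \( L_r \) is explicit but grows quickly with \( r \), and we made
no attempt to optimize it.
As in~\cite{KoFeTuUt22}, the convergence of the PDFs is a hypothesis.
Combining~\eqref{eq:rate} with error bounds for GMMs fitted to finitely many
samples would be a natural next step.

\appendices

\section{Proof of Theorem 2}\label{app:proof}

\begin{proof}
Abbreviate \( f = f_{\mbh} \) and \( g = f_{\mbh}^{(K)} \).
Since \( \mbA \) has rank \( N \), there is an \( \alpha > 0 \) with
\( \|\mbA\mbs\|_\mbSigma \geq \alpha \|\mbs\| \) for all \( \mbs \).
Hence, \( \mbh \, w(\mbh) \) is bounded for each \( \mby \), so that the
integrals in \eqref{eq:cme} and~\eqref{eq:identity} converge absolutely, and
\begin{equation*}
    C := \int \|\mbs\| \, e^{-\|\mbA\mbs\|_\mbSigma^2/4} \, d\mbs < \infty.
\end{equation*}

First, we have
\begin{multline}\label{eq:identity}
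    Z_g Z_f (\hhat_g - \hhat_f) \\
    = \iint (\mbu - \mbv) \, w(\mbu) w(\mbv) \,
    (g - f)(\mbu) \, f(\mbv) \, d\mbu \, d\mbv.
\end{multline}
Indeed, with \( g \) in place of \( g - f \), this is \eqref{eq:Z}
and~\eqref{eq:cme} multiplied out.
The subtracted integral is zero because it changes sign when \( \mbu \) and
\( \mbv \) are exchanged.

The parallelogram law gives
\( \|\mbA(\mbu - \mbv)\|_\mbSigma^2 \leq
2\|\mby - \mbA\mbu\|_\mbSigma^2 + 2\|\mby - \mbA\mbv\|_\mbSigma^2 \),
that is,
\begin{equation}\label{eq:kernel}
    w(\mbu) w(\mbv) \leq e^{-\|\mbA(\mbu - \mbv)\|_\mbSigma^2/4}.
\end{equation}
Thus, the integral over \( \mbu \) in~\eqref{eq:identity} has norm at most
\( C \|g - f\|_\infty f(\mbv) \).
Integrating over \( \mbv \) yields, for all \( \mby \),
\begin{equation}\label{eq:global}
    Z_g Z_f \|\hhat_g - \hhat_f\| \leq C \|g - f\|_\infty.
\end{equation}

Finally, choose a ball \( \calB_R \) on which \( f \) has mass greater than
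\( 1/2 \).
By uniform convergence, \( g \) has this property, too, for all \( K \) from
some \( K_0 \) on.
For \( \mby \in \calB_r \) and \( \mbh \in \calB_R \), we have
\( w(\mbh) \geq c_r := \exp(-\frac12 \|\mbSigma^{-1}\| (r + \|\mbA\| R)^2) \),
and therefore
\begin{equation}\label{eq:lower}
    Z_f, Z_g \geq c_r/2
    \quad\text{for all } \mby \in \calB_r \text{ and } K \geq K_0.
\end{equation}
Now, \eqref{eq:global} gives~\eqref{eq:rate} with \( L_r = 4C/c_r^2 \),
and~\eqref{eq:limit} follows.
\end{proof}

\section{Matrices without Full Column Rank}\label{app:rank}

Part (a) uses the familiar device of moving a small probability mass far
away.
Part (b) is in the spirit of the integrability conditions in~\cite{La11}.
It uses Scheff\'e's lemma~\cite[Section~5.10]{Wi91}:
if nonnegative integrable functions \( p_K \) converge pointwise to an
integrable \( p \) and \( \int p_K \to \int p \), then
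\( \int |p_K - p| \to 0 \).

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Again, write \( f = f_{\mbh} \) and \( g = f_{\mbh}^{(K)} \).

(a) Let \( f \) be the standard Gaussian PDF and set
\begin{equation*}
    g(\mbh) = \bigl(1 - \tfrac1K\bigr) f(\mbh) + \tfrac1K f(\mbh - K\mbd).
\end{equation*}
This is a GMM with \( \|g - f\|_\infty \leq \|f\|_\infty / K \).
Because \( w(\mbh + K\mbd) = w(\mbh) \), shifting \( f \) by \( K\mbd \)
leaves~\eqref{eq:Z} unchanged and adds \( K Z_f \mbd \) to the integral
in~\eqref{eq:cme}.
Hence, \( Z_g = Z_f \) and \( \hhat_g = \hhat_f + \mbd \).

(b) Let \( M = \int \|\mbv\| f(\mbv) \, d\mbv \).
For large \( K \), both PDFs have a finite first absolute moment.
The integrals in \eqref{eq:cme} and~\eqref{eq:identity} then converge
absolutely, and~\eqref{eq:identity} holds as before.
With \( w \leq 1 \), it implies
\begin{equation*}
    Z_g Z_f \|\hhat_g - \hhat_f\|
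    \leq \int (\|\mbu\| + M) \, |g(\mbu) - f(\mbu)| \, d\mbu.
\end{equation*}
The right-hand side does not depend on \( \mby \).
It tends to zero by Scheff\'e's lemma with
\( p_K(\mbu) = (\|\mbu\| + M) f_{\mbh}^{(K)}(\mbu) \).
Since the derivation of~\eqref{eq:lower} did not involve the rank of
\( \mbA \), we obtain~\eqref{eq:limit}.
\end{proof}

\end{document}
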